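# A short proof of strong convergence of a self-adaptive method for the split feasibility problem and the fixed point problem in smooth $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Pakalertpichian, Phitngam and Chanthabut. It states that a self-adaptive Halpern method converges strongly to a common solution, when one exists, of a split feasibility problem and the fixed point problem of a left Bregman strongly nonexpansive mapping whose asymptotic fixed points are fixed points. The algorithm and the conditions on its parameters are unchanged. The proof consists of one recursive inequality and one weak compactness argument. It uses no monotonicity cases, no auxiliary lemma on real sequences and no uniform continuity of duality mappings. It applies when the domain space is smooth and $p$-uniformly convex and the range space is smooth, strictly convex and reflexive, which includes the original setting.

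**Keywords:** split feasibility problem; self-adaptive method; Halpern iteration; Bregman distance; strong convergence.

**AMS Subject Classification:** 47J25, 47H09, 65K10, 90C25.

## 1 Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The *split feasibility problem* (SFP) asks for an element of
$$\Omega=\{x\in C: Ax\in Q\}.\tag{1.1}$$

The problem goes back to Censor and Elfving [3]. Byrne [2] solved it by the CQ algorithm, which Schöpfer, Schuster and Louis [15] carried over to Banach spaces. Both methods restrict the step-size in terms of $\|A\|$. In Hilbert spaces, López et al. [9] removed this restriction by computing the step-size from the current residual, and obtained strong convergence by adding Halpern's anchoring step [6]. Shehu, Iyiola and Enyi [16] used anchoring in Banach spaces to find a point of $\Omega$ that is also fixed by a left Bregman strongly nonexpansive mapping $T$.

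Pakalertpichian, Phitngam and Chanthabut [12] combined the last two methods. Write $J$ for the duality mapping of $E_1$, $\Pi_C$ for the Bregman projection and $P_Q$ for the metric projection, and put
$$f(x)=\tfrac1p\|Ax-P_QAx\|^p,\qquad \nabla f(x)=A^*J^p_{E_2}(Ax-P_QAx).$$
Starting from $u,u_1\in E_1$, their algorithm is
$$\begin{cases}
x_n=\Pi_CJ^{-1}\Big(Ju_n-\rho_n\dfrac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}\nabla f(u_n)\Big),\\[3mm]
u_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)JTx_n\big),\qquad n\ge1.
\end{cases}\tag{1.2}$$
The gradient term is read as $0$ when $\nabla f(u_n)=0$. Their main result [12, Theorem 3.1.1] is Theorem 3.1 below in the case where both spaces are $p$-uniformly convex and uniformly smooth.

The proof in [12] follows the usual pattern. It bounds the Bregman distance $s_{n+1}$ from the iterate to the expected limit $x^*$ by
$$(1-\alpha_n)s_n+\alpha_n\langle Ju-Jx^*,b_n-x^*\rangle,$$
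where $b_n$ is the anchored point before projection. It then compares the projected and unprojected sequences, and treats separately the cases in which $\{s_n\}$ is or is not eventually nonincreasing. The two cases rely on lemmas of Xu [18] and Maingé [10]. Aoyama, Kimura and Kohsaka [1, Theorem 4.1] had used this pattern to prove a general Halpern theorem for the Bregman distance of $\|\cdot\|^2$ in smooth, uniformly convex spaces.

A lemma of Saejung and Yotkaew [14] shortens such proofs by moving the two cases into a statement about real sequences. The argument closest to ours, due to Khatibzadeh and Mohebbi [7, Theorem 2.3], applies that lemma in Hadamard spaces. There the linear term above is replaced by a difference of squared distances from the anchor, as in Saejung [13].

In this paper we apply the three-point identity of Chen and Teboulle [4] directly to the two projected points in (1.2). With $s_n=\Delta_p(u_n,x^*)$, this gives
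$$s_{n+1}\le(1-\alpha_n)(s_n-R_n)+\alpha_n\big(\Delta_p(u,x^*)-\Delta_p(u,u_{n+1})\big),$$
where $R_n\ge0$ contains every residual that has to be controlled. If the estimate $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ failed infinitely often, this inequality would produce a solution closer to $u$ than the closest solution $x^*$. So the estimate holds eventually, and iterating it proves the theorem.

The difference of distances is a Bregman counterpart of the term in [7, 13]. The device of keeping a negative residual in the recursion and comparing it with $\alpha_n$ is also not new: we recall it from Hilbert space work on self-adaptive methods, though we have not identified its first use. Our contribution is the direct derivation of the inequality for (1.2) and the resulting self-contained proof.

## 2 Preliminaries and lemmas

Fix $1<q\le2\le p$ with $\frac1p+\frac1q=1$. Let $E$ be a smooth, strictly convex and reflexive real Banach space. Its *duality mapping* $J=J_E^p$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$. It satisfies $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, and it is a bijection onto $E^*$ with inverse $J^q_{E^*}$ (see [5]).

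The *Bregman distance*, with the order of arguments used in its definition in [12], is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p\ \ge0.$$
As a function of $y$ it is continuous, strictly convex and coercive. In particular, it is weakly lower semicontinuous in $y$. Expanding the definition gives the three-point identity [4]
$$\Delta_p(x,y)+\Delta_p(y,z)-\Delta_p(x,z)=\langle Jx-Jy,z-y\rangle.\tag{2.1}$$

For a nonempty closed convex set $K\subset E$, the points $P_Kx$ and $\Pi_Kx$ are the unique minimizers over $K$ of $\frac1p\|x-\cdot\|^p$ and $\Delta_p(x,\cdot)$, respectively. We need only their first-order optimality conditions. For $x\in E$, $\xi\in E^*$ and $z\in K$, these are
$$\langle J(x-P_Kx),z-P_Kx\rangle\le0,\tag{2.2}$$
$$\langle \xi-Jy,z-y\rangle\le0,\qquad\text{where } y=\Pi_KJ^{-1}\xi.\tag{2.3}$$

For the rest of this section, suppose also that $E$ is *$p$-uniformly convex*, that is, its modulus of convexity satisfies $\delta_E(t)\ge ct^p$ for some $c>0$. The step-size condition of [12] is stated in terms of a constant $C_q>0$ such that
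$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad \xi,\eta\in E^*.\tag{2.4}$$
We take (2.4) as the definition of $C_q$. Such a constant exists because $E^*$ is $q$-uniformly smooth [8] and every $q$-uniformly smooth space satisfies an inequality of this form [17]. In a Hilbert space with $p=2$, one may take $C_q=1$.

**Lemma 2.1.** *For $x,y\in E$, $\eta\in E^*$ and $\lambda>0$,*
$$\langle\eta,x-y\rangle\le\lambda\Delta_p(x,y)+\lambda^{1-q}\frac{C_q}{q}\|\eta\|^q,\tag{2.5}$$
$$\|x-y\|^p\le p\,C_q^{p-1}\Delta_p(x,y).\tag{2.6}$$

*Proof.* Young's inequality and (2.4) give
$$\langle Jx-\eta,y\rangle\le\tfrac1p\|y\|^p+\tfrac1q\|Jx-\eta\|^q\le\tfrac1p\|y\|^p+\tfrac1q\|x\|^p-\langle\eta,x\rangle+\tfrac{C_q}{q}\|\eta\|^q.$$
This is (2.5) for $\lambda=1$, and replacing $\eta$ by $\eta/\lambda$ gives the general case. For (2.6), take $\eta=J(x-y)$ and $\lambda=C_q^{p-1}$, so that $\lambda^{1-q}C_q=1$. $\square$

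Let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ have fixed point set $F(T)$. The set $\widehat F(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{y_n\}\subset C$ with $\|y_n-Ty_n\|\to0$.

**Definition 2.2** (see [11, 12]). The mapping $T$ is *left Bregman strongly nonexpansive* if $\widehat F(T)\ne\emptyset$ and the following hold for each $z\in\widehat F(T)$:

(a) $\Delta_p(Tx,z)\le\Delta_p(x,z)$ for all $x\in C$;

(b) if $\{y_n\}\subset C$ is bounded and $\Delta_p(y_n,z)-\Delta_p(Ty_n,z)\to0$, then $\Delta_p(y_n,Ty_n)\to0$.

If such a mapping satisfies $F(T)=\widehat F(T)$, then
$$F(T)=\{z\in C:\Delta_p(Tx,z)\le\Delta_p(x,z)\text{ for all }x\in C\}.$$
One inclusion is (a), and the other follows by taking $x=z$. Since $\Delta_p(Tx,z)-\Delta_p(x,z)$ is continuous and affine in $z$, the set $F(T)$ is closed and convex. The projection in the next theorem is therefore well defined.

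## 3 Main results

From now on $J=J^p_{E_1}$.

**Theorem 3.1.** *Let $E_1$ be a smooth, $p$-uniformly convex real Banach space, and let $C_q$ satisfy (2.4) in $E_1^*$. Let $E_2$ be a smooth, strictly convex and reflexive real Banach space. Let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_2$ be bounded and linear. Let $T:C\to C$ be left Bregman strongly nonexpansive, with $F(T)=\widehat F(T)$ and $F(T)\cap\Omega\ne\emptyset$. Suppose that $\{\alpha_n\}\subset(0,1)$ and $\{\rho_n\}\subset(0,\infty)$ satisfy*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\inf_n\rho_n\big(pq-C_q\rho_n^{q-1}\big)>0.$$
*Then, for any $u,u_1\in E_1$, the sequences $\{u_n\}$ and $\{x_n\}$ defined by (1.2) converge strongly to $x^*=\Pi_{F(T)\cap\Omega}u$.*

*Proof.* Put $s_n=\Delta_p(u_n,x^*)$. The condition on $\{\rho_n\}$ forces this sequence to be bounded. Hence, for $\lambda\in(0,1)$ close enough to $1$, there is $\kappa>0$ with
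$$p\rho_n-\lambda^{1-q}\frac{C_q}{q}\rho_n^q\ge\kappa\qquad\text{for all }n.\tag{3.1}$$

**Step 1: the recursive inequality.** Let $r_n=Au_n-P_QAu_n$. Since $Ax^*\in Q$, (2.2) gives
$$\langle\nabla f(u_n),u_n-x^*\rangle=\|r_n\|^p+\langle J^p_{E_2}r_n,P_QAu_n-Ax^*\rangle\ge\|r_n\|^p=pf(u_n).\tag{3.2}$$
Write the first line of (1.2) as $x_n=\Pi_CJ^{-1}(Ju_n-\eta_n)$, and set $\theta_n=f(u_n)/\|\nabla f(u_n)\|$. If $\nabla f(u_n)=0$, then $\eta_n=0$, also $r_n=0$ by (3.2), and we set $\theta_n=0$. The definition of $\eta_n$, inequality (3.2) and the bound $\|\nabla f(u_n)\|\le\|A\|\|r_n\|^{p-1}$ give, respectively,
$$\|\eta_n\|^q=\rho_n^q\theta_n^p,\qquad\langle\eta_n,u_n-x^*\rangle\ge p\rho_n\theta_n^p,\qquad\|r_n\|\le p\|A\|\theta_n.\tag{3.3}$$

Apply (2.1) and (2.3) at $x_n$, and then use (2.5), (3.3) and (3.1):
$$\begin{aligned}
\Delta_p(u_n,x_n)+\Delta_p(x_n,x^*)-s_n&=\langle Ju_n-Jx_n,x^*-x_n\rangle\\
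&\le\langle\eta_n,u_n-x_n\rangle-\langle\eta_n,u_n-x^*\rangle\\
&\le\lambda\Delta_p(u_n,x_n)-\kappa\theta_n^p.
\end{aligned}\tag{3.4}$$
Next apply (2.1) and (2.3) at $u_{n+1}$:
$$\begin{aligned}
&\alpha_n\big[\Delta_p(u,u_{n+1})+s_{n+1}-\Delta_p(u,x^*)\big]\\
&\quad+(1-\alpha_n)\big[\Delta_p(Tx_n,u_{n+1})+s_{n+1}-\Delta_p(Tx_n,x^*)\big]\\
&\qquad=\langle\alpha_nJu+(1-\alpha_n)JTx_n-Ju_{n+1},\,x^*-u_{n+1}\rangle\le0.
\end{aligned}\tag{3.5}$$
Define
$$R_n=\kappa\theta_n^p+(1-\lambda)\Delta_p(u_n,x_n)+\big[\Delta_p(x_n,x^*)-\Delta_p(Tx_n,x^*)\big]+\Delta_p(Tx_n,u_{n+1}).$$
All four terms are nonnegative, the third by Definition 2.2(a). Inequality (3.4) says exactly that
$$\Delta_p(Tx_n,x^*)-\Delta_p(Tx_n,u_{n+1})\le s_n-R_n.$$
Substituting this in (3.5), we obtain
$$s_{n+1}\le(1-\alpha_n)(s_n-R_n)+\alpha_n\big(\Delta_p(u,x^*)-\Delta_p(u,u_{n+1})\big).\tag{3.6}$$
By (3.4), (3.6) and induction, $\Delta_p(x_n,x^*)\le s_n\le\max\{s_1,\Delta_p(u,x^*)\}$. Thus $\{x_n\}$ is bounded, by (2.6).

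**Step 2: convergence.** Fix $\varepsilon>0$. We claim that
$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)\qquad\text{for all large }n.\tag{3.7}$$
Suppose that the inequality fails for every $n$ in an infinite set $N$. Then (3.6) gives
$$\frac{1-\alpha_n}{\alpha_n}R_n+\Delta_p(u,u_{n+1})<\Delta_p(u,x^*)-\varepsilon,\qquad n\in N.\tag{3.8}$$
Since $\alpha_n\to0$, it follows that $R_n\to0$ along $N$. By (3.3), (2.6) and Definition 2.2(b), the four terms of $R_n$ yield, in order,
$$r_n\to0,\qquad u_n-x_n\to0,\qquad x_n-Tx_n\to0,\qquad Tx_n-u_{n+1}\to0$$
in norm along $N$.

By reflexivity, we may shrink $N$ so that $x_n\rightharpoonup z\in C$ along $N$. Then $u_n\rightharpoonup z$ and $u_{n+1}\rightharpoonup z$ along $N$, and $z\in\widehat F(T)=F(T)$. The points $Au_n-r_n$ lie in the weakly closed set $Q$ and converge weakly to $Az$, so $Az\in Q$. Hence $z\in F(T)\cap\Omega$. But (3.8) and weak lower semicontinuity give
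$$\Delta_p(u,z)\le\Delta_p(u,x^*)-\varepsilon,$$
although $x^*$ minimizes $\Delta_p(u,\cdot)$ over $F(T)\cap\Omega$. This contradiction proves (3.7).

Iterating (3.7) from a sufficiently large index $m$, we get
$$s_{n+1}\le\varepsilon+(s_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k),\qquad n\ge m.$$
The product tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, and so $s_n\to0$. Since $\Delta_p(x_n,x^*)\le s_n$, (2.6) shows that $u_n\to x^*$ and $x_n\to x^*$. $\square$

**Remark 3.2.** Uniformly smooth spaces are smooth, and $p$-uniformly convex spaces are strictly convex and reflexive. Theorem 3.1 therefore contains [12, Theorem 3.1.1] in full, with the same range of step-sizes and the same limit. Neither space has to be uniformly smooth, and $E_2$ need not be uniformly convex.

**Remark 3.3.** Three features account for the shortening.

1. Inequalities (3.4) and (3.5) involve only projected iterates. No unprojected sequence has to be compared with them, so uniform continuity of $J^{-1}$ is never invoked.
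2. The last term of (3.6) is a difference of values of the function that $x^*$ minimizes. The definition of $x^*$ therefore suffices, and the auxiliary functional $V_p$ of [12] and its subdifferential inequality are not needed.
3. A failure of (3.7) itself forces $R_n$ to be small. Monotonicity of $\{s_n\}$ plays no role, and the sequence lemmas of [10, 14, 18] are replaced by the fact that $\prod(1-\alpha_k)=0$.

## 4 Numerical example

The following example, which can be computed by hand, contrasts (3.7) with monotonicity.

**Example 4.1.** Take $E_1=E_2=C=\mathbb R$, $Q=\{0\}$, $A=T=I$, $p=2$ and $C_q=1$, so that $x^*=0$. Let
$$u=1,\qquad\rho_n=2,\qquad\alpha_n=\frac{2+(-1)^n}{n+3}.$$
The hypotheses of Theorem 3.1 hold. For any $u_1$, algorithm (1.2) gives $x_n=0$ and $u_{n+1}=\alpha_n$. Thus
$$u_2,u_3,u_4,u_5,\ldots=\tfrac14,\ \tfrac35,\ \tfrac16,\ \tfrac37,\ \ldots,\qquad s_{n+1}=\tfrac12\alpha_n^2.$$

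**Remark 4.2.** Here $s_{n+1}>s_n$ for every even $n$, so the distances $\Delta_p(u_n,x^*)$ are not eventually monotone, even in dimension one. Nevertheless, the inequality in (3.7) holds whenever $\alpha_n\le2\varepsilon$, because then $s_{n+1}\le\alpha_n\varepsilon$.

## References

[1] Aoyama, K., Kimura, Y., Kohsaka, F.: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012)

[2] Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 18, 441–453 (2002)

[3] Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994)

[4] Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. 3, 538–543 (1993)

[5] Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)

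[6] Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957–961 (1967)

[7] Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016)

[8] Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II. Springer, Berlin (1979)

[9] López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 28, 085004 (2012)

[10] Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 16, 899–912 (2008)

[11] Martín-Márquez, V., Reich, S., Sabach, S.: Bregman strongly nonexpansive operators in reflexive Banach spaces. J. Math. Anal. Appl. 400, 597–614 (2013)

[12] Pakalertpichian, C., Phitngam, T., Chanthabut, W.: A self-adaptive method for solving the split feasibility problem and the fixed point problem of Bregman strongly nonexpansive mappings in Banach spaces. Independent study, University of Phayao (2018). Its appendix contains a manuscript of the same title written with N. Pholasa and P. Cholamjiak.

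[13] Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. 2010, Art. ID 471781 (2010)

[14] Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 75, 742–750 (2012)

[15] Schöpfer, F., Schuster, T., Louis, A.K.: An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Problems 24, 055008 (2008)

[16] Shehu, Y., Iyiola, O.S., Enyi, C.D.: An iterative algorithm for solving split feasibility problems and fixed point problems in Banach spaces. Numer. Algorithms 72, 835–864 (2016)

[17] Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127–1138 (1991)

[18] Xu, H.K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. (2) 66, 240–256 (2002)
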